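# The Faulty GPS Problem on Networks with Cycles: A Sharp Threshold for Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Alpern's Faulty GPS Problem, each branch node of a network carries a fixed pointer that indicates the way home with probability $p$. A searcher follows pointers with a single trust probability $q$, chosen to minimize her expected travel time. Quick solutions are known for stars, lines and trees. We ask how far they can be extended. Consider $N$-node networks with unit arcs, unique shortest paths and degrees at most $\Delta\ge3$, and put

$$p_\Delta=\Big(\sqrt2+\sqrt{(\Delta-1)(\Delta-2)}\Big)^2\Big/\Delta^2 ,$$

so that $p_3=8/9$. For each fixed rational $p$ with $1/2<p<p_\Delta$, and each $\delta>0$, it is NP-hard to find a trust whose travel time is within a factor $\exp(N^{1-\delta})$ of the optimum. The threshold is sharp: the optimal trust for a star is within a constant factor when $p>p_\Delta$, and within a factor $2N$ when $p=p_\Delta$. If two arc lengths are allowed, the hardness holds at degree three for every rational $p\in(1/2,1)$.

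## 1 Introduction

A searcher wants to reach the home node $H$ of a network. At each branch node a Satnav recommends an arc. The recommendation is correct with probability $p$, and it does not change when the node is revisited. The searcher accepts it with probability $q$ and otherwise takes one of the remaining arcs at random. Alpern (2023) posed the problem of choosing the best $q$. He gave a formula for the star and a recursion for trees, both of which depend on arcs being bridges. For general networks he used a "slow method", which solves a linear system for each of the exponentially many arrangements of the pointers.

We show that no quick method exists in general unless P = NP, even if very large errors are tolerated. For $p>1/2$ we also find exactly where this difficulty begins on unit networks of bounded degree. Above a threshold $p_\Delta$, Alpern's star formula is within a constant factor of optimal on every such network. Below it, no polynomial time algorithm comes within a factor $\exp(N^{1-\delta})$.

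Section 2 defines the threshold, and Section 3 gives the short argument that applies above it. Section 4 collects formulae for chains. Section 5 builds our main example, the *escalator*. This is a finite network that carries the searcher away from home, although most pointers are correct and she follows them at least half the time. A unit length escalator exists as soon as $p<p_\Delta$. Section 6 uses escalators to encode the vertex cover problem, Section 7 proves the Hardness Theorem, and Section 8 concludes.

The model comes from the study of ant navigation by Fonio et al. (2016). Boczkowski, Feige, Korman and Rodeh (2021) showed that, on trees, a fixed following probability gives linear time up to a noise level of order $1/\Delta$. Their lower bounds are exponential in the depth of a complete tree, and so polynomial in its size. Alpern and Broom (2026) treat competing searchers on a star. We know of no earlier result on the computational difficulty of optimizing trust.

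It is known that guidance can slow a random walk. Chen, Devroye, Dujmović and Morin (2012) show this for a compass rule. Beliayeu, Chmel, Narayanan and Petr (2019) show it for a walk that follows shortest paths at a chosen set of nodes. In our problem the errors cannot be placed by hand, and the example must defeat every trust at once. A hardness threshold that can be computed on a tree recalls the results of Weitz (2006) and Sly (2010) on independent sets, though the methods are unrelated.

We borrow several techniques. Section 3 uses the one-node averaging of Kalikow (1981). The formulae of Section 4 are standard for one-dimensional random environments; see Solomon (1975). The branching process in Section 5.2 is the transience argument of Lyons and Pemantle (1992). The layout in Section 6 is in the spirit of reductions from vertex cover to length-bounded cuts, as in Baier et al. (2010).

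## 2 The Problem and the Threshold

Let $Q$ be a connected network with $N$ nodes, start node $I$ and home node $H$. Shortest paths to $H$ are assumed to be unique. The *correct* arc at a node is the first arc of its shortest path. A *unit network* has all arc lengths equal to 1.

Fix the *reliability* $p\in(1/2,1)$ and write $\varepsilon=1-p$. Each node other than $H$ of degree $k\ge2$ independently receives a pointer. This is the correct arc with probability $p$, and each other arc with probability $\varepsilon/(k-1)$. A searcher with *trust* $q\in(0,1)$ takes the indicated arc with probability $q$, and each other arc with probability $(1-q)/(k-1)$. At a leaf she turns back. Her expected time from $I$ to $H$, averaged over the pointers, is $T(q)$. We put $\hat T=\inf_qT(q)$.

The multiplier in Alpern's Bridge Theorem can be written as

$$M_k(q)=\frac{\varepsilon}{1-q}+\frac{p/q-1}{k-1}.$$

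At a node of degree $k$, it is the mean ratio of the probability of taking a given wrong arc to that of taking the correct arc. It is minimized by the *star trust*

$$\bar q_k=\frac{\sqrt p}{\sqrt p+\sqrt{(k-1)\varepsilon}}.$$

For $\Delta\ge3$ define

$$z=(\Delta-1)M_\Delta(\bar q_\Delta)=(\Delta-2)\varepsilon+2\sqrt{(\Delta-1)p\varepsilon}=\Big(\sqrt p+\sqrt{(\Delta-1)\varepsilon}\Big)^2-1. \tag{1}$$

Then $z>1$ for $1/2<p<p_\Delta$, $z=1$ at $p_\Delta$, and $z<1$ above it.

| $\Delta$ | 3 | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|---|
| $p_\Delta$ | 0.889 | 0.933 | 0.952 | 0.962 | 0.969 | 0.980 |

*Table 1. The threshold reliability.*

## 3 Networks with a Reliable Satnav

The *level* of a node is its distance from $H$.

**Theorem 1.** *Let $Q$ be a unit network with degrees at most $\Delta$ and unique shortest paths, and let $I$ have level $d$. If $p>p_\Delta$, then $T(\bar q_\Delta)\le d(1+z)/(1-z)$. If $p=p_\Delta$, then $T(\bar q_\Delta)\le 2Nd$.*

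Since $\hat T\ge d$, these give the approximation factors stated in the abstract.

**Proof.** Put $q=\bar q_\Delta$. By (1), $z\le1$ implies $q\ge1/2$. Take a node $x\ne H$ of degree $k\ge2$, put $r=(1-q)/(k-1)\le q$, and fix all pointers except the one at $x$.

Let $\pi$ be the probability of reaching $x$. Let $\psi_i$ be the probability of reaching $H$ before returning to $x$, after leaving along arc $i$. Neither depends on the pointer at $x$. The expected number of visits to $x$ is $\pi/\sum_i\omega_i\psi_i$, where $\omega_i\in[r,q]$ are the transition probabilities at $x$. Call this number $g$ when the pointer is correct, and let $g'$ be its average over wrong pointers. Then $g'\le(q/r)g$, so

$$\Big(\frac pq+\frac\varepsilon r\Big)(pqg+\varepsilon rg')-(pg+\varepsilon g')=p\varepsilon(q-r)\Big(\frac gr-\frac{g'}q\Big)\ge0 .$$

Here $pg+\varepsilon g'$ counts all departures from $x$, and $pqg+\varepsilon rg'$ counts the correct ones. Also $p/q+\varepsilon/r\le1+z$. So in expectation there are at most $z$ times as many wrong departures as correct ones.

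Let $S_l$ be the expected number of steps from level $l$ to level $l-1$, with $S_0=0$. Comparing crossings in the two directions gives $S_l\le\mathbf 1_{\{l\le d\}}+zS_{l-1}$. Both bounds now follow from $T\le(1+z)\sum_lS_l$. ∎

## 4 Time to Cross a Chain

Each unit network that we build is a tree rooted at $H$, together with *cross arcs* joining nodes of equal level. Shortest paths are therefore unique and follow the tree. "Up" means away from $H$.

Unless stated otherwise, $q$ lies in a fixed compact subinterval of $(0,1)$ and all estimates are uniform in $q$. The number $\kappa>0$ is a lower bound on the probability of taking any incident arc. The letters $c,C$ denote positive constants that may change from line to line.

A *block* is a connected subnetwork attached to the rest by a lower arc and an upper arc. Given its pointers, let $a$ be the probability that a searcher entering by the lower arc leaves by the upper one. Let $b$ be the corresponding probability in the other direction. The *increment* of the block is $X=\log(b/a)$ for upward travel and $-X$ for downward travel.

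Two simple blocks will be used throughout. Put $\lambda=q/(1-q)$.

* A *plain node* is a single node of degree two. Here $X=\log\lambda$ or $-\log\lambda$, with probabilities $p$ and $\varepsilon$. Its mean is $\mu=(2p-1)\log\lambda$, and $\mathbb Ee^{-X}=M_2$.
* A *comb* is a node of degree three with an attached leaf. Here $X=\log2\lambda$, $0$ or $-\log2\lambda$, with probabilities $p$, $\varepsilon/2$ and $\varepsilon/2$. Its mean is $\mu'=(p-\varepsilon/2)\log2\lambda$, and $\mathbb Ee^{-X}=M_3$.

On $[1/2,p]$ we have $\mu'>\mu\ge0$ and $M_3\le M_2\le1$. The function $M_2$ is strictly convex and equals 1 at $1/2$ and at $p$.

A *chain* is a sequence of $r$ blocks joined in series. For a given direction of travel, let $V_i$ be the sum of the first $i$ increments, with $V_0=0$. The increments are independent. We call $\max_iV_i$ the *barrier*. The *crossing probability* $A$ is the probability, given the pointers, that a searcher entering the chain leaves it at the far end. A *dead end* is an upward chain closed by a leaf.

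**Lemma 2.** *Suppose the blocks come from a fixed finite list, and let $a_i$ be the crossing probability of block $i$ in the direction of travel. Then*

$$\frac1A=1+\sum_{i=1}^re^{V_{i-1}}\Big(\frac1{a_i}-1\Big),\qquad -\log A=\max_iV_i+O(\log(r+1)). \tag{2}$$

*Given the pointers, an excursion into a dead end has expected duration between $\sum_{i=0}^re^{-V_i}$ and $C\sum_{i=0}^re^{-V_i}$. The lower bound holds for every $q\in(0,1)$.*

**Proof.** Let $b_i$ be the reverse crossing probability of block $i$, and let $A'$ be the crossing probability of blocks $2,\dots,r$. Then $A=a_1A'/(1-(1-A')(1-b_1))$, which rearranges to

$$1/A-1=(1/a_1-1)+(b_1/a_1)(1/A'-1).$$

Induction gives the first formula. The second follows because $\kappa\le1/a_i-1\le C$ and the increments are bounded.

In a dead end, let $y_i$ be the expected number of upward traversals of the arc above block $i$, with $y_0=1$. Downward traversals are equally numerous, so $y_i=a_iy_{i-1}+(1-b_i)y_i$. Hence $y_i=e^{-V_i}$. Each visit to a block takes bounded expected time. ∎

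## 5 Escalators

An *escalator* is a block with $\mathbb EX<0$ for every $q\in[1/2,p]$. Until Corollary 6 we take $q$ in this interval.

The construction combines two effects. Plain nodes are easier to climb than combs, so a hill with plain nodes on one side and combs on the other is crossed mainly in one direction. Such a crossing takes many attempts. When $z>1$, a deep tree holds the searcher long enough for her to make them.

### 5.1 Ramps

Let $\alpha$ be the upward crossing probability of $j+2$ plain nodes, and let $\beta$ be that of $j$ combs. Let $\sigma$ be the downward crossing probability of a chain of combs of any length. Put

$$F_+(\ell)=\mathbb E\min(1,\ell\alpha),\qquad F_-(\ell)=\mathbb E\min(1,\ell\beta),\qquad \ell_0=\lfloor e^{(\mu+\mu')j/2}\rfloor .$$

**Lemma 3.** *There is $c_0>0$ such that, for large $j$:*

1. *$F_-(\ell)\le e^{-c_0j}F_+(\ell)$ for $1\le\ell\le\ell_0$;*
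2. *$\mathbb E\sigma\ge c_0$ and $\mathbb P(\ell_0\alpha\sigma<e^{c_0j})\le e^{-c_0j}$.*

**Proof.** For a downward chain of combs, Hoeffding's inequality gives $\mathbb P(V_i\ge t-i\mu'/2)\le e^{-c(t+i)}$ for $t>0$. By (2), $\mathbb P(\sigma<e^{-t})\le Ce^{-ct}$, whatever the length. Similarly, $\alpha\ge e^{-(3\mu+\mu')j/4}$ except with probability $e^{-cj}$. This proves part 2.

For part 1, write $\ell=e^{tj}$ with $0\le t\le(\mu+\mu')/2$. Define

$$\varphi_2(\theta)=p\lambda^{-\theta}+\varepsilon\lambda^\theta,\qquad \varphi_3(\theta)=p(2\lambda)^{-\theta}+\tfrac\varepsilon2+\tfrac\varepsilon2(2\lambda)^\theta,$$

$$E_k=\min_{0\le\theta\le1}\big(\theta t+\log\varphi_k(\theta)\big).$$

Since $\beta\le Ce^{-V_j}$ and $\min(1,y)\le y^\theta$, we have $F_-(\ell)\le Ce^{jE_3}$.

Next we show that $F_+(\ell)\ge j^{-C}e^{jE_2}$. Let $\theta$ be the smallest minimizer for $E_2$, and put

$$\pi=p\lambda^{-\theta}/\varphi_2(\theta),\qquad \nu=(2\pi-1)\log\lambda .$$

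The function being minimized has derivative $t-\nu$ at $\theta$. So $\nu\le t$ if $\theta=0$, $\nu=t$ if $0<\theta<1$, and $\nu\ge t$ if $\theta=1$. In every case $\pi\in[1/2,p]$ and $\theta\nu-(\nu-t)^+=\theta t$.

By Stirling's formula, exactly $\lceil\pi(j+2)\rceil$ of the plain nodes have correct pointers with probability at least $j^{-C}(e^{\theta\nu}\varphi_2(\theta))^j$. Their increments then have a nonnegative sum $j\nu+O(1)$. Some cyclic shift of such a sequence has no partial sum larger than the total. So, with conditional probability at least $1/(j+2)$, we have $\alpha\ge j^{-C}e^{-j\nu}$. Multiplying these estimates proves the bound on $F_+$.

Finally we show that $E_3<E_2$. If $\theta=0$, then $E_2=0$, while $E_3<0$ because $t<\mu'$. If $\theta>0$, put $y=\lambda^\theta$ and $w=2^\theta\in(1,2]$. From $\pi\ge1/2$ we get $1\le y\le\sqrt{p/\varepsilon}$, and so

$$\varphi_2(\theta)-\varphi_3(\theta)=\frac{p(w-1)}{yw}+\frac\varepsilon2\big(y(2-w)-1\big)\ge\frac{w-1}2\Big(\frac py-\varepsilon\Big)>0 .$$

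The difference $E_2-E_3$ is continuous on a compact set of pairs $(q,t)$, so it is bounded away from zero. ∎

### 5.2 Reservoirs

A *reservoir* is a complete $(\Delta-1)$-ary tree of depth $D$, attached below by one arc at its root. Its nodes of depth $D$ are its *tips*. Further arcs may be attached to the tips. The next lemma is the only place where the condition $z>1$ is used.

**Lemma 4.** *Suppose $z>1$. With probability at least $1-e^{-D}$ the pointers of a reservoir have the following property: a searcher who steps down from any tip leaves by the root arc, before meeting a tip again, with probability at most $e^{-cD}$.*

We call such a reservoir *good*.

**Proof.** Given the pointers, let $\gamma(u)$ be the probability that a searcher who has just stepped up to $u$ reaches a tip before returning to the parent of $u$. To bound it, imagine the tree continued upward forever.

Along an upward path $u=u_0,u_1,\dots$, put $\xi_i=1$ if the pointer at $u_i$ is correct, $\xi_i=-1$ if it indicates $u_{i+1}$, and $\xi_i=0$ otherwise. An excursion off the path either returns or finds a tip. So $\gamma(u)$ is at least the crossing probability of a chain with increments $\xi_i\log((\Delta-1)\lambda)$.

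We have $\min_{y\ge1}\mathbb Ey^{-\xi_i}=z/(\Delta-1)$. By Cramér's theorem, the expected number of descendants $u_r$ with $\xi_0+\dots+\xi_{r-1}\le-1$ is $z^{r+o(r)}$. Fix $r$ so that this exceeds 1. Repeating the selection from each such descendant gives a supercritical branching process, which does not depend on $q$. If it survives, there is an infinite path along which $V_i\le C-ci$. By (2), $\mathbb P(\gamma(u)\ge c)\ge c$.

Apply this to the independent subtrees a fixed number $h$ of levels above $u$. The searcher can walk directly to any one of them with probability at least $\kappa^h$. Taking $h$ large shows that for each $\theta>0$ there is $\eta>0$ with $\mathbb P(\gamma(u)<\eta)\le\theta$, for all $u$ and $D$.

Now fix a tip. At each of its $D$ ancestors in the reservoir, choose a child off the path to that tip. The subtrees of these children are disjoint. The probability that, for some tip, at least half of the chosen children have $\gamma<\eta$ is at most $(\Delta-1)^D2^D\theta^{D/2}$. This is at most $e^{-D}$ for small $\theta$. Otherwise a searcher descending from any tip passes at least $D/2$ nodes at which she is sent back to the tips with probability at least $\kappa\eta$. ∎

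### 5.3 The construction

**Theorem 5 (Escalator Theorem).** *If $1/2<p<p_\Delta$, there is an escalator with unit arcs and degrees at most $\Delta$. For every $p\in(1/2,1)$, there is an escalator with degrees at most 3 and two integer arc lengths, one of which is 1. In both cases shortest paths are unique, and $\operatorname{Var}X>0$ for $q>1/2$.*

**Proof.** Suppose first that $z>1$. Let $D$ be large, $j=\lceil\sqrt D\rceil$ and $K=D^2$. Take an upward path $x_0,\dots,x_{2K}$, called the *spine*. For $1\le i\le K$, attach a reservoir $R_i$ to $x_{2i}$. Let $m$ be the odd one of $K+j$ and $K+j+1$. Give $x_m$ a new child $w$, and attach to $w$ a last reservoir $R_{K+1}$, called the *funnel*. The lower arc of the block is at $x_0$ and the upper arc is at $w$.

For $1\le i\le K$, match the tips of $R_i$ with those of $R_{i+1}$. Join each pair by a *passage* consisting of:

* an *up-ramp* of $j+2$ plain nodes, standing on the tip of $R_i$;
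* a *down-ramp* of combs, standing on the tip of $R_{i+1}$;
* a cross arc between their top nodes.

To make the two top levels equal, the down-ramp has $j$ combs if $i<K$, and $2K+j+1-m\ge D^2$ combs if $i=K$. All degrees are at most $\Delta$.

Given the pointers, let $u_i$ be the probability of reaching $x_0$ before $w$, starting from $x_i$. We shall prove that

$$\mathbb Eu_i\le e^{-ci}+e^{-c\sqrt D}\qquad(2\le i\le m). \tag{3}$$

*Reaching a tip.* To get to $x_0$ without meeting a tip or $w$, the searcher must pass $\lfloor i/2\rfloor$ reservoirs. Each captures her with probability at least $\kappa\gamma$, where $\gamma$ is evaluated at its root. These values are independent and have mean at least $c$. This accounts for the first term of (3).

*The funnel.* Except with probability $e^{-cD^2}$, all the ramps on the funnel have upward crossing probability at most $e^{-cD^2}$. From anywhere in the funnel, the searcher walks directly to $w$ with probability at least $\kappa^{D+1}$. So, outside the exceptional event, she climbs one of these ramps before reaching $w$ with probability at most $e^{O(D)-cD^2}$.

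*From one reservoir to the next.* Fix the pointers outside the ramps. We may assume that all reservoirs are good, at a cost of $Ke^{-D}$.

*Stage $i$* begins when the searcher first reaches a tip of $R_i$. It ends when she reaches the spine or a tip of another reservoir. At its start we condition on her history and on the pointers of every ramp she has entered. The other ramps remain independent, with their original distribution. Call the stage *clean* if no passage from $R_i$ to $R_{i+1}$ has been entered, and the down-ramps on $R_i$ that have been entered satisfy

$$\sum_v\min(1,\ell_0\beta_v)\le e^{-c_0j/2}. \tag{4}$$

Here $\beta_v$ is the upward crossing probability of the down-ramp on tip $v$. The first stage that occurs is clean. We claim that, except with probability $e^{-cj}$, a clean stage $i$ ends in $R_{i+1}$ and, if $i<K$, stage $i+1$ is clean.

Call a step from a tip into a passage a *trial*. First generate the walk in $R_i$ as though every trial returned to its tip. This walk is independent of the ramps. Let $\ell_v$ count the trials at tip $v$. Stop as soon as $\sum_vF_+(\ell_v)\ge j$ or some $\ell_v$ equals $\ell_0$. At that time $\sum_vF_+(\ell_v)\le j+1$.

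Since $F_+(1)\ge\kappa^{j+2}$, there are at most $e^{Cj}$ trials before we stop. Each visit to a tip produces a trial with probability at least $\kappa$. As $R_i$ is good, the probability of reaching the spine first is at most $e^{Cj-cD}$.

Now condition on the stopped walk and reveal the outcomes of the trials. They are independent at different tips. The true stage agrees with this description until the first trial that crosses a passage. Three estimates prove the claim.

(a) A backward crossing requires climbing a down-ramp. By Lemma 3 and (4), the probability that some trial does so is at most
$$\sum_vF_-(\ell_v)+e^{-c_0j/2}\le(j+1)e^{-c_0j}+e^{-c_0j/2}.$$

(b) A trial at $v$ crosses forward with probability at least $\kappa\alpha_v\sigma_v$. Here $\alpha_v$ and $\sigma_v$ belong to the two ramps of the forward passage and are independent. So some trial at $v$ crosses forward with probability at least
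$$\tfrac12\,\mathbb E\min(1,\kappa\ell_v\alpha_v\sigma_v)\ge\tfrac12\kappa c_0F_+(\ell_v).$$
If $\sum_vF_+(\ell_v)\ge j$, the probability of no forward crossing is therefore at most $e^{-cj}$. If some $\ell_v=\ell_0$, part 2 of Lemma 3 gives the same bound.

(c) Let $i<K$. The trials at $v$ enter the next down-ramp with probability at most $F_+(\ell_v)$. This event is independent of that ramp's pointers. So the sum (4) for the next stage has expectation at most $(j+1)F_-(\ell_0)\le(j+1)e^{-c_0j}$, and Markov's inequality applies.

There are at most $K$ stages before the funnel, so (3) follows.

*The increment.* Take $i=\lceil\log^2D\rceil$. Walking directly to $x_i$ shows that $a\ge\kappa^{i+1}(1-u_i)$, and always $a\ge\kappa^{m+2}$. By (3), $\mathbb P(u_i>1/2)=o(1/m)$. Hence $\mathbb E\log a\ge-C\log^2D$.

A searcher entering from above visits $w$ at most $1/\kappa$ times in expectation. To reach $x_0$ without returning to $w$, she must go through $x_m$ or climb out of the funnel. Hence $\mathbb Eb\le e^{-c\sqrt D}$. By Jensen's inequality,

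$$\mathbb EX\le C\log^2D-c\sqrt D<0$$

for large $D$.

*Two arc lengths.* Now let $p\in(1/2,1)$ be arbitrary. Take a spine $x_0,\dots,x_m$ with $m=D$, a child $w$ of $x_m$, and a binary funnel of depth $D$ on $w$. Put a ramp of $D^2$ combs on each of $D$ of its tips. Join the top of the $i$th ramp to $x_i$ by a long arc. Give the long arcs a common integer length exceeding every level difference in the block, so that they lie on no shortest path to $H$.

At $x_i$ the searcher is sent into the funnel with probability at least $\kappa\sigma_i$. The $\sigma_i$ are independent and have mean at least $c_0$. Together with the funnel estimate this gives (3), and the calculation of the increment is unchanged.

In both constructions $x_0$ is a plain node in series with the rest of the block. Its increment is an independent summand of $X$, so $\operatorname{Var}X>0$ for $q>1/2$. ∎

From now on fix one escalator, with increment $X_E$, and put $\mu_E=-\mathbb EX_E$. By continuity, $\mu_E>0$ on a compact interval $J\subset(0,1)$ whose interior contains $[1/2,p]$. By Jensen's inequality,

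$$f(q):=\log\mathbb Ee^{-X_E}>0\qquad(q\in J).$$

**Corollary 6.** *If $1/2<p<p_\Delta$, there are arbitrarily large unit networks with degrees at most $\Delta$ and $\hat T\ge e^{cN}$.*

**Proof.** Join $I$ to $H$, to a dead end of $r$ escalators, and to a dead end of $r$ plain nodes. Each dead end is entered $M_3(q)\ge c$ times on average, independently of its own pointers. By Lemma 2, $T(q)\ge c\max(e^{rf(q)},M_2(q)^r)$. We have $f\ge c$ on $J$ and $M_2\ge1+c$ outside it. ∎

On these networks every trust is exponentially worse than switching the Satnav off, since a simple random walk takes time $O(N^2)$.

## 6 Networks That Encode a Vertex Cover

### 6.1 Confining the optimal trust

We first find two dead ends that pull the optimal trust in opposite directions. Put $g_k=\log M_k$.

**Lemma 7.** *There are nonnegative integer combinations $f_1,f_2$ of $f,g_2,g_3$, and a point $q^*\in(1/2,p)$, such that*

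$$f_1(q^*)=f_2(q^*)=:f^*>0,\qquad f_1'(q^*)>0>f_2'(q^*).$$

*Moreover, $J$ can be chosen so that $\max(f_1,f_2)\ge f^*+c|q-q^*|$ on $J$.*

**Proof.** Work on $[1/2,p]$. The function $g_2$ vanishes at the endpoints and is negative between them. So for some rational $t>0$, the minimum of $f+tg_2$ is positive and smaller than both endpoint values. The same is true of $f_0=f+tg_2+t'g_3$ for small rational $t'\in(0,t)$. Let $q^*$ minimize $f_0$.

The function $h=g_3-g_2$ has positive derivative, since

$$h=\log\frac{1+r/2}{1+r},\qquad r=\frac{(p-q)(1-q)}{\varepsilon q}.$$

We may take $t'$ so small that $f_0\pm t'h>0$. Put $f_1=f_0+t'h$ and $f_2=\chi(f_0-t'h)$, where $\chi>0$ makes them equal at $q^*$. Their derivatives there have the required signs. Also

$$\max(f_1,f_2)\ge\frac{\chi f_1+f_2}{1+\chi}=\frac{2\chi f_0}{1+\chi}\ge f_1(q^*).$$

Equality throughout forces $f_0(q)=f_0(q^*)$ and $f_1(q)=f_2(q)$. Then $h(q)=h(q^*)$, so $q=q^*$.

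Thus $\max(f_1,f_2)$ has a unique minimum, at a crossing with slopes of opposite sign. This persists when $\chi$ is replaced by a nearby rational, with $q^*$ moving slightly, and when the interval is slightly enlarged. Now clear denominators. ∎

### 6.2 The network

Let $G$ be a graph on vertices $1,\dots,n$ with degrees at most 3. Let $\tau$ be the size of its smallest vertex cover. Put $s=n^B$ for a fixed integer $B\ge7$, and put $\Lambda=n^4s$. Asymptotic notation refers to $n\to\infty$, uniformly in $G$.

Let $h_E$ be the number of nodes on the tree path from $x_0$ to $w$ in an escalator. Put $\zeta=\mu_E+h_E\mu$. Choose an integer $C_1$ so large that, at $q^*$,

$$\rho:=\frac{\zeta^2}{4C_1\operatorname{Var}X_E}<\frac\mu2 ,$$

and put $L=C_1n^3s$.

A *junction* is a complete binary tree whose leaves are called *ports*. All junctions have the same depth $O(\log n)$, large enough to give every attachment its own port. There are junctions $S$ and $O$, and two junctions $v^-,v^+$ for each vertex $v$ of $G$. The start node $I$ is a port of $S$. A path $H,y_1,y_2$ leads from home to the root of $O$.

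The junctions are connected by four kinds of chains, called *links*. Except for anchors, a link consists of two upward chains standing on ports, with a cross arc between their tops.

* **Anchors.** For each junction other than $O$, a chain of $n^2s$ escalators rises from a port of $O$ to its root. These junctions therefore all stand at the same level.
* **Returns.** Each $v^\pm$ is linked to $S$, with $n^2s$ escalators on its own side and $h_En^2s$ plain nodes on the side of $S$.
* **Hills.** A hill of height $k$ has $ks$ plain nodes on each side, except that a side standing on $O$ is lengthened to reach the required level. We use a family of $n^9$ parallel hills for each connection in Table 2.
* **Switches.** One link joins $v^-$ to $v^+$. It has $L+ns$ escalators on the side of $v^-$. On the side of $v^+$ it has $L$ escalators followed by $h_Ens$ plain nodes.

| Connection | Height |
|---|---|
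| $S$ to $O$ | $2n+2$ |
| $S$ to $v^-$ | $2v$ |
| $v^+$ to $O$ | $2n+2-2v$ |
| $u^+$ to $v^-$, for each edge $uv$ with $u<v$ | $2(v-u)-1$ |

*Table 2. The hills. Those in the last row are called edge hills.*

Finally we attach three dead ends. The dead end $P_1$ stands on $I$, and $P_2$ stands on $y_2$. The numbers of plain nodes, combs and escalators in $P_i$ are $\Lambda$ times the coefficients of $g_2$, $g_3$ and $f$ in $f_i$, with the escalators placed last. The dead end $P_0$ stands on $y_1$ and has $C_2\Lambda$ plain nodes. Here the integer $C_2$ is chosen so that $C_2g_2\ge3f^*$ outside $J$.

The resulting network $Q_G$ has $N=O(n^{12}s)$ nodes and can be built in polynomial time. Outside the escalators it has unit arcs and degrees at most 3.

The idea is that each edge of $G$ offers a shortcut from $S$ to $O$ through two switches. Occasionally the pointers close a switch. The expected travel time is dominated by the most likely way of blocking all the shortcuts, which is to close the switches of a minimum vertex cover.

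### 6.3 Returns to the start

Given the pointers, let $\psi$ be the probability that a searcher at $I$ reaches $H$ before returning to $I$. Define

$$\Phi=(2n+2)\mu(q^*)s-\rho s\,\frac\tau n . \tag{5}$$

**Lemma 8.** *Uniformly for $|q-q^*|\le n^{-2}$, we have $\log\mathbb E(1/\psi)=\Phi+o(s)$.*

**Proof.** Put $W=(2n+2)\mu(q)s$. It differs from the first term of (5) by $o(s)$.

*Ordinary links.* A link other than a switch has $O(n^2s)$ blocks. Call it *typical* if all its sums $V_i$ are within $s/n^2$ of their means. By Hoeffding's inequality this fails with probability at most $\exp(-cs/n^6)$. Up to an error $O(s/n^2)$, typical links have the following barriers:

* $k\mu s$ for a hill of height $k$, entered from a junction other than $O$;
* $0$ for a return traveled toward $S$;
* at least $cn^2s$ for a return traveled away from $S$, or an anchor traveled toward $O$.

*Switches.* Let $B_v$ be the barrier from $v^-$ to $v^+$. We claim that

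$$\mathbb P(B_v\ge\mu s/4)\le e^{-(\rho-o(1))s/n},\qquad \mathbb P(B_v\ge2\mu s)\ge e^{-(\rho+o(1))s/n}. \tag{6}$$

On the ascending side $V_i$ has mean $-i\mu_E$, so Hoeffding's inequality gives $\mathbb P(V_i\ge\mu s/4)\le e^{-cs}$. On the descending side, $V_i$ has mean at most $-\zeta ns$ and variance at most $(2+o(1))L\operatorname{Var}X_E$. Bernstein's inequality gives $\mathbb P(V_i\ge0)\le e^{-(\rho-o(1))s/n}$. Summing over the polynomially many $i$ proves the first bound.

For the second we use Kolmogorov's exponential bounds (see Petrov, 1995, Chapter 7). If $Y$ is a sum of independent, centered, uniformly bounded variables with total variance $\Sigma$, then

$$\mathbb P(Y\ge y)=\exp\big(-(1+o(1))y^2/(2\Sigma)\big)\quad\text{when } y^2/\Sigma\to\infty\text{ and }y/\Sigma\to0 .$$

The total increment of a switch has mean $-\zeta ns$ and variance $(2+o(1))L\operatorname{Var}X_E$. Taking $y=\zeta ns+2\mu s$ completes the proof of (6).

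*Upper bound.* Walking straight down the anchor of $S$ shows that $1/\psi\le e^{Cn^2s}$ for all pointers. The probability that some family of hills has no typical member is at most $e^{-cn^3s}$. That event therefore contributes $o(1)$ to $\mathbb E(1/\psi)$, and we exclude it.

A junction can be crossed directly between two given nodes with probability at least $n^{-C}$. A typical hill from $S$ to $O$ thus gives $1/\psi\le e^{W+o(s)}$.

Let $U=\{v:B_v\ge\mu s/4\}$. If $U$ misses an edge $uv$ with $u<v$, consider the route

$$S,\ u^-,\ u^+,\ v^-,\ v^+,\ O .$$

Its three hills have total height $2n+1$, and its two switches have total barrier less than $\mu s/2$. So in this case $1/\psi\le e^{W-\mu s/2+o(s)}$. By (6) and independence, $U$ is a vertex cover with probability at most $2^ne^{-(\rho-o(1))s\tau/n}$. Since $\rho\tau/n<\mu/2$, we obtain $\mathbb E(1/\psi)\le e^{\Phi+o(s)}$.

*Lower bound.* Fix a minimum vertex cover and call its switches *closed*. With probability at least $e^{-\rho s\tau/n-o(s)}$, every closed switch has $B_v\ge2\mu s$ and every ordinary link is typical. It suffices to show that $\psi\le e^{-W+o(s)}$ on this event.

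Stop the searcher when she returns to $I$ or reaches $O$. From any node $x\ne I$ of a junction other than $O$, she can reach $I$ without revisiting $x$ with probability at least $e^{-Cs/n^2}$, using a return link if necessary. So her expected number of visits to $x$ is at most $e^{Cs/n^2}$. From any position, the probability that she later crosses a given link in a given direction is therefore at most $e^{Cs/n^2}$ times its crossing probability.

Suppose she reaches $O$. Erasing loops from her sequence of link crossings leaves a simple path of links from $S$ to $O$, crossed in order. Such a path has at most $2n+1$ links, and there are $e^{O(n\log n)}=e^{o(s)}$ possible paths. By (2) and the strong Markov property, it remains to show that every such path has total barrier at least $W-o(s)$.

Give $S$, $v^\pm$ and $O$ the positions $0$, $2v$ and $2n+2$. Define the *surplus* of a crossing as its barrier divided by $\mu s$, minus the increase in position. We ignore the errors $O(s/n^2)$, whose sum is $o(s)$. A forward edge hill has surplus $-1$, and every other crossing has nonnegative surplus. The following crossings have surplus at least 2:

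* a backward edge hill;
* a closed switch from $v^-$ to $v^+$;
* a return traveled away from $S$;
* an anchor traveled toward $O$.

Suppose the path uses a forward edge hill from $u^+$ to $v^-$. If $u$ is in the cover, the crossing by which the path entered $u^+$ is on this list. If $v$ is in the cover, the crossing by which it leaves $v^-$ is on the list. So every crossing of surplus $-1$ is next to one of surplus at least 2. Each of the latter has at most two neighbors in the path. The total surplus is therefore nonnegative, as required. ∎

## 7 Finding the Optimal Trust

**Theorem 9 (Hardness Theorem).** *Fix $\Delta\ge3$, a rational $p$ with $1/2<p<p_\Delta$, and $\delta>0$. On $N$-node unit networks with degrees at most $\Delta$ and unique shortest paths, each of the following tasks is NP-hard:*

1. *finding a trust $q$ with $T(q)\le\exp(N^{1-\delta})\,\hat T$;*
2. *estimating $\hat T$ within a factor $\exp(N^{1-\delta})$.*

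*For every fixed rational $p\in(1/2,1)$, the same holds on networks with degrees at most 3, unique shortest paths, and two arc lengths depending only on $p$.*

**Proof.** Alimonti and Kann (2000) showed that vertex cover is APX-complete on graphs with degrees at most 3. Thus it is NP-hard to approximate $\tau$ on these graphs within some constant factor greater than 1. After isolated vertices are removed we have $\tau\ge n/4$. So it suffices to recover $\tau$ with error $o(n)$.

Build $Q_G$ from the appropriate escalator of Theorem 5. Choose $B$ so that $(B+12)(1-\delta)<B$. Then $N^{1-\delta}=o(s)$.

The number of entries into a dead end is independent of its pointers. Its mean is $M_3(q)\ge c$ for $P_0$. For $q\in J$, it lies between two positive constants for $P_2$, and it is within a constant factor of $\mathbb E(1/\psi)\ge1$ for $P_1$. Lemmas 2 and 7 therefore give

$$\log T(q)\ge2\Lambda f^*\quad(q\notin J),\qquad \log T(q)\ge\Lambda\big(f^*+c|q-q^*|\big)-C\quad(q\in J). \tag{7}$$

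Now suppose $|q-q^*|\le n^{-2}$. Then $M_2,M_3<1$, and the escalators come last in $P_1$ and $P_2$. By Lemma 2, the mean duration of an excursion into $P_i$ is $\exp(\Lambda f_i(q)+O(\log n))$ for $i=1,2$. For $P_0$ it is $O(1)$.

Every node outside the dead ends has level $O(n^3s)$. From such a node the searcher walks directly home with probability at least $e^{-Cn^3s}$. So the expected time spent outside the dead ends is $e^{O(n^3s)}=e^{o(\Lambda)}$, which is negligible. With Lemma 8 we obtain

$$\log T(q)=\max\big(\Lambda f_1(q)+\Phi,\ \Lambda f_2(q)\big)+o(s). \tag{8}$$

In particular $\log\hat T\le\Lambda f^*+O(ns)$. By (7), every trust with $T(q)\le e^s\hat T$ satisfies $|q-q^*|=O(n^{-3})$, so (8) applies to it.

The maximum in (8) is smallest at the point $q_\Phi=q^*+O(n^{-3})$ where

$$\Lambda(f_2-f_1)(q_\Phi)=\Phi .$$

It increases at rate at least $c\Lambda$ as $q$ moves away from $q_\Phi$ in either direction. A solution $q$ of task 1 therefore has $|q-q_\Phi|=o(s/\Lambda)$, and hence

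$$\Phi=\Lambda\big(f_2(q)-f_1(q)\big)+o(s). \tag{9}$$

For task 2, expand about $q^*$. The second order error is $O(\Phi^2/\Lambda)=o(s)$, so

$$\log\hat T=\Lambda f^*+\frac{|f_2'(q^*)|}{f_1'(q^*)+|f_2'(q^*)|}\,\Phi+o(s). \tag{10}$$

The functions $f_i$ are logarithms of fixed rational functions with rational coefficients, so $q^*$ is a fixed algebraic number. These functions, and the constants in (5) and (10), can be evaluated to inverse polynomial accuracy in polynomial time. Thus a solution of either task gives $\Phi$ with error $o(s)$, by (9) or (10). By (5), this gives $\tau$ with error $o(n)$. ∎

## 8 Conclusion

For unit networks of bounded degree with unique shortest paths, and rational $p>1/2$, the quantity $z$ computed from the star decides whether optimal trust can be approximated. When $z<1$, the star trust is within a constant factor of optimal. When $z>1$, cycles allow escalators, the optimal time can be exponential in the number of nodes, and even an $\exp(N^{1-\delta})$ approximation is NP-hard. With a second arc length, no fixed reliability below 1 removes the difficulty.

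Our results concern a single trust used at every node. Alpern's counting searcher may use a different trust for each degree. She can imitate the simple random walk, so she always achieves time $O(N^2)$ on these networks, and the difficulty of her optimization problem remains open. Our escalators are also very large, and we have not tried to make the networks planar. It would be interesting to know whether the threshold is the same for planar networks, which are closer to road maps.

## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 123–134.

Alpern, S. (2023). The faulty satnav (GPS) problem: search for home in networks with unreliable directions. *Theoretical Computer Science* 975, 114109. Preprint arXiv:2111.09093.

Alpern, S. and Broom, M. (2026). Competitive search with a faulty satnav (GPS): when probability matching is rational. arXiv:2605.19440.

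Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H. and Skutella, M. (2010). Length-bounded cuts and flows. *ACM Transactions on Algorithms* 7(1).

Beliayeu, M., Chmel, P., Narayanan, B. and Petr, J. (2019). Slowdown for the geodesic-biased random walk. arXiv:1909.05616.

Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms* 17(2), article 15.

Chen, D., Devroye, L., Dujmović, V. and Morin, P. (2012). Memoryless routing in convex subdivisions: random walks are optimal. *Computational Geometry* 45. Preprint arXiv:0911.2484.

Fonio, E., Heyman, Y., Boczkowski, L., Gelblum, A., Kosowski, A., Korman, A. and Feinerman, O. (2016). A locally-blazed ant trail achieves efficient collective navigation despite limited information. *eLife* 5, e20185.

Kalikow, S. (1981). Generalized random walk in a random environment. *Annals of Probability* 9, 753–768.

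Lyons, R. and Pemantle, R. (1992). Random walk in a random environment and first-passage percolation on trees. *Annals of Probability* 20, 125–136.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Sly, A. (2010). Computational transition at the uniqueness threshold. *Proceedings of FOCS 2010*, 287–296.

Solomon, F. (1975). Random walks in a random environment. *Annals of Probability* 3, 1–31.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC 2006*, 140–149.
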